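\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\St}{\mathsf S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Short Proofs and Corrections for the Approximation Theory of
Linear Temporal Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Linear Temporal Convolutional Networks}
\institute{}
\maketitle

\begin{abstract}
Jiang and Li stated a Jackson-type and a Bernstein-type theorem for linear
dilated convolutional networks. We derive their forward estimate in a few
lines from a one-layer identity and Parseval's formula. It holds as printed
for scalar inputs. For $d$-dimensional inputs it holds with $dM$ channels
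in place of $M$, and fails without this change. The inverse theorem is false
as printed, even for scalar inputs. We give counterexamples, prove a short
replacement with the original constants, and recover the intended
``if and only if'' characterization with a different spectral measure.
\keywords{Dilated convolution \and Jackson and Bernstein theorems \and
Tensor trains.}
\end{abstract}

\section{Introduction}
Dilated convolutional networks such as WaveNet \cite{wavenet} reach far into
the past of a sequence with few layers. Their approximation theory in the
linear case was developed in \cite{jll} and refined by Jiang and Li
\cite{jl}, who measure a target by the decay of its memory and of its
higher-order singular value decomposition (HOSVD). Their main result has two
halves. Theorem~1 of \cite{jl} says that such decay gives an approximation
rate, and Theorem~2 says that the rate forces the decay.

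This note looks for the shortest route to that result. The printed statements
cannot be proved in full, because parts of them are false. What we prove is
the following.
\textbf{1.} The forward estimate, with its original constants, has a
three-sentence proof (Theorem~\ref{thm:J}). For scalar inputs this is exactly
Theorem~1 of \cite{jl}. In general it uses $M$ channels per input coordinate.
\textbf{2.} The printed forward estimate fails in every input dimension
$d\ge2$, and both inequalities in the conclusion of the printed inverse
theorem fail for $d=1$ (Proposition~\ref{prop:false}).
\textbf{3.} An inverse theorem with the original constants holds for ordinary
singular values (Theorem~\ref{thm:B}). A layer-by-layer version of these
singular values bounds the error from both sides, uniformly in the depth
(Theorem~\ref{thm:iff}).

No lemma of \cite{jl} is used. Background on sequence approximation can be
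found in the survey \cite{survey}.

\section{Mathematical formulation}

\subsubsection{Sequence to sequence targets}
A target is a causal, time-homogeneous family $\bH=(H_t)_{t\in\Z}$ of
continuous linear functionals on $\ell^2(\Z,\R^d)$. The Riesz representative
of $H_0$ vanishes at positive times by causality, and homogeneity then gives
\[
 H_t(x)=\sum_{s\ge0}\rho(s)^\top x(t-s),\qquad \rho\in\ell^2(\N,\R^d).
\]
We call $\rho$ the \emph{kernel} and write $m(s)=\sum_{i\ge s}|\rho(i)|^2$
for its memory tail. For a sequence or a matrix, $\norm{\cdot}^2$ is the sum
of the squared entries.

Two errors appear in \cite{jl}: the worst case over $\norm x\le1$, and the
mean square over inputs with independent standard Gaussian entries. For
kernels $\rho$ and $\hat\rho$ they agree at every $t$:
\[
 \sup_{\norm x\le1}|H_t(x)-\hat H_t(x)|^2
 =\norm{\rho-\hat\rho}^2
 =\mathbb E\,|H_t(x)-\hat H_t(x)|^2 .
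\]
The first equality is Cauchy--Schwarz with its equality case. The second
holds because the Gaussian entries are orthonormal in $L^2$.

\subsubsection{Dilated convolution architecture}
Fix a filter length $l\ge2$. A linear network with $K\ge1$ layers and
$M\ge1$ channels starts from $h_{0,j}=x_j$, $1\le j\le d$, and computes
\begin{equation}\label{eq:net}
 h_{k+1,i}(t)=\sum_j\sum_{a=0}^{l-1}w_{kji}(a)\,h_{k,j}(t-al^k),
 \qquad \hat y=\sum_{i=1}^M h_{K,i},
\end{equation}
for $0\le k<K$ and $1\le i\le M$, with arbitrary filters $w_{kji}\in\R^l$.
Let $E(M,K)$ be the infimum of $\norm{\rho-\hat\rho}^2$ over the kernels
$\hat\rho$ of these networks.

\section{Approximation results}

\subsubsection{Block structure of a layer}
The kernel of $h_{k,j}$ is supported in $[0,l^k)$. List its values in order
as a vector $\phi_{k,j}\in\R^{dl^k}$. A delay of $al^k$ moves this vector
into block number $a$, so \eqref{eq:net} reads
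\begin{equation}\label{eq:key}
 \phi_{0,j}=e_j,\qquad
 \phi_{k+1,i}=\sum_j w_{kji}\otimes\phi_{k,j},
\end{equation}
where $w\otimes\phi=(w(0)\phi,\dots,w(l-1)\phi)$ is the Kronecker product.
This identity is all that we need to know about the layers.

\subsection{Jackson-type and Bernstein-type results}

\subsubsection{Complexity measures}
Let $g,f:\N\to[0,\infty)$ be non-increasing with limit zero; finite support
is allowed. Restrict a coordinate $\rho_j$ to $[0,l^K)$ and index its entries
by their $K$ digits in base $l$. Fixing the value of digit $k$ cuts this array
into $l$ slices. The HOSVD \cite{hosvd} chooses, for each $k$, an orthonormal
eigenbasis of the $l\times l$ Gram matrix of these slices. The products
$u_{K-1}\otimes\dots\otimes u_0$, with $u_k$ taken from the $k$th basis, form
an orthonormal basis of $\R^{l^K}$. Let $s^{(j,K)}_1,s^{(j,K)}_2,\dots$ be the
coefficients of the restricted $\rho_j$ in this basis, ordered by decreasing
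modulus. The measures $C_1$ and $C_2$ of \cite{jl} are the least nonnegative
constants such that
\begin{equation}\label{eq:C}
 \sum_{j=1}^d\sum_{i>M}|s_i^{(j,K)}|^2\le C_1\,g(M),
 \qquad m(s)\le C_2\,f(s)
\end{equation}
for all $M,s\ge0$ and $K\ge1$. A measure is infinite if no constant works.

\begin{theorem}[Jackson-type]\label{thm:J}
If $C_1$ and $C_2$ are finite, then for all $M,K\ge1$,
\[
 E(dM,K)\le C_1\,g(M)+C_2\,f(l^K).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:key}, a term $c\,u_{K-1}\otimes\dots\otimes u_0\otimes e_j$ is
the kernel of the one-channel network that applies the filters
$cu_0,u_1,\dots,u_{K-1}$ to $x_j$.
Keep the $M$ largest HOSVD terms of each $\rho_j$ (all of them if $M>l^K$)
and run these at most $dM$ networks side by side.
By Parseval's formula the squared error is
$\sum_j\sum_{i>M}|s_i^{(j,K)}|^2+m(l^K)$, and \eqref{eq:C} applies.
\qed
\end{proof}

The approximant is the one chosen by Jiang and Li. They reach it by expanding
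a general network as a sum over channel paths, proving by induction that
reshaping turns iterated dilated convolutions into tensor products, and
rewriting the error in tensor norms. Identity \eqref{eq:key} replaces these
steps. It also makes the channel count visible.

To compare with the printed statements, consider the rate condition
\begin{equation}\label{eq:rate}
 E(M,K)\le A\,g(M)+B\,f(l^K)\qquad\text{for all }M,K\ge1 .
\end{equation}
For targets with finite $C_1$ and $C_2$, Theorem~1 of \cite{jl} asserts
\eqref{eq:rate} with $A=C_1$ and $B=C_2$. For the same targets, Theorem~2 of
\cite{jl} asserts that if networks achieve the bounds in \eqref{eq:rate} with
$A,B>0$, then $C_1\le A$ and $C_2\le B$.

\begin{proposition}\label{prop:false}
Fix any $l\ge2$.
\begin{enumerate}
\item[(a)] For each $d\ge2$, Theorem~1 of \cite{jl} fails at $M=1$, even if
the network is allowed $d-1$ channels.
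\item[(b)] For $d=1$, the ratio $C_1/A$ can be arbitrarily large under the
hypotheses of Theorem~2 of \cite{jl}.
\item[(c)] The same is true of $C_2/B$.
\item[(d)] For $d=1$ and every $g$ with $g(1)>0$, some target satisfies
\eqref{eq:rate} for suitable $f,A,B$ and has $C_1=\infty$.
\end{enumerate}
\end{proposition}

The examples are sums of impulses and are checked in
Appendix~\ref{app:examples}. Part (a) arises because the input coordinates
share all layers after the first. Part (c) arises because \eqref{eq:rate}
sees $f$ only at powers of $l$. As for (b) and (d), the argument in \cite{jl}
applies the assumed error bound to the truncated HOSVD, which can be far
worse than the best network. By (d), enlarging the constants does not help:
an inverse theorem needs a different spectrum.

Identity \eqref{eq:key} supplies one. Let $X$ be a matrix with finitely many
square-summable rows and columns indexed by $\N$. Define $\St X$ as the
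matrix whose $n$th column is obtained by stacking columns $ln,\dots,ln+l-1$
of $X$. Then $\St$ is linear and preserves $\norm{\cdot}$. If $\rho$ is viewed
as the matrix with columns $\rho(s)$, the columns of $\St^k\rho$ are the
consecutive blocks of $\rho$ of length $l^k$. The kernel $\hat\rho$ of any
$M$-channel network satisfies
\begin{equation}\label{eq:rank}
 \rank\St^k\hat\rho\le M\qquad\text{for all }k\ge1 .
\end{equation}
Indeed, for $k\le K$, identity \eqref{eq:key} puts every block in the span of
$\phi_{k,1},\dots,\phi_{k,M}$. For $k>K$ at most one block is nonzero.

Write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$,
padded with zeros. The Schmidt--Eckart--Young theorem \cite{ey} says that
$\norm{X-X'}^2\ge\sum_{i>M}\sigma_i(X)^2$ whenever $\rank X'\le M$.

\begin{theorem}[Bernstein-type]\label{thm:B}
If a target satisfies \eqref{eq:rate}, then for all $k,M,K\ge1$,
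\[
 \sum_{i>M}\sigma_i(\St^k\rho)^2\le A\,g(M),
 \qquad m(l^K)\le B\,f(l^K).
\]
\end{theorem}
\begin{proof}
Both left sides are at most $E(M,K)$: the first by \eqref{eq:rank} and
Schmidt--Eckart--Young, the second because $\hat\rho$ vanishes from $l^K$ on.
In \eqref{eq:rate}, let $K\to\infty$ for the first inequality and
$M\to\infty$ for the second.
\qed
\end{proof}

\subsubsection{One measure for both directions}
Theorems~\ref{thm:J} and~\ref{thm:B} use different spectra. For a
characterization we take singular values one layer at a time and shrink them
as in the Frequent Directions algorithm \cite{fd}; see also \cite{cc}.
Fix $M\ge1$ and put $X_0=\rho$. For $k\ge1$, take a singular value
decomposition
\[
 Y_k:=\St X_{k-1}=\sum_i\sigma_{k,i}\,u_{k,i}v_{k,i}^\top ,
\]
and let $X_k$ have the $M$ rows
$(\sigma_{k,i}^2-\sigma_{k,M+1}^2)^{1/2}\,v_{k,i}^\top$, $1\le i\le M$.
A row with $\sigma_{k,i}=0$ is zero. The total energy removed is
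\begin{equation}\label{eq:Lambda}
 \Lambda(M)=\sum_{k\ge1}\sum_i\min\{\sigma_{k,i}^2,\ \sigma_{k,M+1}^2\}.
\end{equation}
This quantity involves no optimization over networks. It is independent of
the choice of singular vectors, since $X_{k-1}^\top X_{k-1}$ determines
$Y_k^\top Y_k$, which in turn determines $X_k^\top X_k$.

\begin{theorem}[Characterization]\label{thm:iff}
For every target and all $M,K\ge1$,
\begin{equation}\label{eq:two}
 E(M,K)\le\Lambda(M)+m(l^K),
 \qquad \Lambda(M)\le2E(\lceil M/2\rceil,K).
\end{equation}
Suppose also that $g,f$ are positive and that, for some $\kappa$,
$g(\lceil n/2\rceil)\le\kappa g(n)$ and $f(n)\le\kappa f(ln)$ for all
$n\ge1$. Then \eqref{eq:rate} holds for some $A,B$ if and only if
\[
 \sup_{M\ge1}\Lambda(M)/g(M)<\infty\qquad\text{and}\qquad C_2<\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:iff}. For the first bound, the maps
$Y_k\mapsto X_k$ serve as the layers of a network. For the second, the energy
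removed at each step is spread over at least $M+1$ directions, so a network
of width $\lceil M/2\rceil$ misses at least half of it. The conditions on $g$
and $f$ hold for all power laws $(1+n)^{-\alpha}$ with $\alpha>0$.

\section{Related works}
The tensorized view of the kernel comes from \cite{jll}, whose Example~1
contains the case $l=K=2$ of \eqref{eq:key} and applies Eckart--Young to it.
The split into a spectral error and a memory error, and the two limits taken
in Theorem~\ref{thm:B}, come from \cite{jl}. We know of no other proof of the
theorems of \cite{jl} and of no earlier correction. Dilated networks were
linked to tensor decompositions in a different way in \cite{cts}.

In tensor language, \eqref{eq:key} is the tensor-train recursion \cite{ose}
for a quantized vector \cite{kho}, and \eqref{eq:rank} is the standard bound
on its unfolding ranks. The target in parts (b) and (d) of
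Proposition~\ref{prop:false} is a weighted W state \cite{dvc}, whose
tensor-train rank is well known to be two. Kolda \cite{kolda} showed that
Eckart--Young does not extend to orthogonal tensor decompositions. Ali and
Nouy \cite{an} found a related absence of inverse theorems for tensorized
functions and classical smoothness spaces.

The shrinking rule behind $\Lambda$, and the method of bounding its loss, are
those of Frequent Directions \cite{fd}. Soft thresholding of hierarchical
tensors was studied in \cite{bs}. The closest result to
Theorem~\ref{thm:iff} is due to Cedillo Vayson de Pradenne and Cotler
\cite[Appendix~C]{cc}. By a sweep of contractions they obtain a tensor train
of rank $D+\lceil D/\alpha\rceil$ whose squared error is within a factor
$1+\alpha$ of the best at rank $D$, whatever the order of the tensor. We claim
no priority for this kind of depth-independent comparison. Here it is given a
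self-contained proof for infinite kernels and used to repair the
characterization in \cite{jl}.

\section{Conclusion}
A dilated layer concatenates linear combinations of the kernels below it.
With Parseval's formula this gives the forward estimate of Jiang and Li, at
$M$ channels per input coordinate. With a rank count it gives an inverse
theorem. Decay of the HOSVD is sufficient for a small spectral error but is
not necessary. At power-law rates, the well-approximated targets are exactly
those for which $\Lambda$ and the memory tail decay at the given rates.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:examples}
Let $\delta_s$ be the unit impulse at $s$, and let $0<\varepsilon<1$. On any
window $[0,l^K)$ containing $s$, the impulse is a product of coordinate
vectors. It therefore has one nonzero HOSVD coefficient and is realized by one
channel. In (a)--(c) we prescribe only finitely many values of $g$ and $f$.
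The remaining values may be zero, or positive and decreasing to zero.

\paragraph{Part (a).}
Take $\rho_j=\delta_{(j-1)l}$ for $1\le j\le d$. Let $g(0)=1$,
$g(1)=1/(2d)$, and $f=1$ on $[0,(d-1)l]$. Then $C_1=C_2=d$, so
$C_1g(1)+C_2f(l^K)\to1/2$ as $K\to\infty$. On the other hand, the nonzero
columns of $\St\rho$ are $d$ orthonormal vectors. By \eqref{eq:rank} and
Schmidt--Eckart--Young, $E(d-1,K)\ge1$ for every $K$.

\paragraph{Parts (b) and (d).}
Take $\rho=\sum_{k\ge0}t_k\delta_{l^k}$, where
$t_0=t_1=t_2\ge t_3\ge\dots\ge0$ is square summable and $t_0>0$. Two channels
can carry $\phi_{k,1}=\delta_0$ and $\phi_{k,2}=\sum_{i<k}t_i\delta_{l^i}$,
because
\[
 \phi_{k+1,1}=\delta_0\otimes\phi_{k,1},\qquad
 \phi_{k+1,2}=\delta_0\otimes\phi_{k,2}+t_k\,\delta_1\otimes\phi_{k,1},
\]
with the term in $\phi_{0,2}$ omitted. Switching off channel~1 in the last
layer gives a network with squared error $m(l^K)$.

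For $K\ge3$, the slices at digit $k$ have disjoint supports, and their Gram
matrix is
\[
 \diag\Bigl(\sum_{i<K,\ i\ne k}t_i^2,\ \ t_k^2,\ 0,\dots,0\Bigr).
\]
The first entry is at least $2t_0^2>t_k^2$. The nonzero eigenvalues are thus
simple, with coordinate eigenvectors. Hence the coefficients of every HOSVD
are $\pm t_0,\dots,\pm t_{K-1}$ and zeros. A finite $C_1$ must therefore
satisfy
\begin{equation}\label{eq:W}
 \sum_{k\ge M}t_k^2\le C_1\,g(M)\qquad\text{for all }M.
\end{equation}

For (b), take $t=(1,1,1,0,0,\dots)$, $g(0)=g(1)=1$,
$g(2)=g(3)=\varepsilon$, $f=1$ on $[0,l^2]$, and $A=B=3$. The zero network
meets the bound in \eqref{eq:rate} if $M=1$ or $K\le2$. In all other cases
the network above is exact. We have $C_2=3$. Also $C_1<\infty$, since no
window has more than four nonzero coefficients: for $K\le2$ the Gram matrices
have rank at most two. But \eqref{eq:W} at $M=2$ gives
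$C_1\ge1/\varepsilon$.

For (d), choose integers $2\le n_1<n_2<\cdots$ with $g(n_p)\le4^{-p}$, and set
\[
 t_k^2=\sum_{p\ge1:\ k<2n_p}\frac{2^{-p}}{n_p}.
\]
This sequence has the required form, and $\norm\rho^2=2$. Thus
\eqref{eq:rate} holds with $f=m$, $B=1$ and $A=2/g(1)$. At $M=n_p$ the left
side of \eqref{eq:W} is at least $2^{-p}$, so $C_1\ge2^p$ for every $p$.

\paragraph{Part (c).}
Take $\rho=\delta_{l+1}$, $g(0)=1$, $f=1$ on $[0,l]$, $f(l+1)=\varepsilon$,
and $A=B=1$. The zero network meets the bound for $K=1$. One channel is exact
for $K\ge2$, since $l+1<l^2$. Here $C_1=1$ and $C_2=1/\varepsilon$.
\qed

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}
Stacking commutes with left multiplication, in the sense that
\begin{equation}\label{eq:comm}
 \St(ZX)=(I_l\otimes Z)\,\St X
\end{equation}
for every finite matrix $Z$ of compatible size. Put
\[
 G_k=Y_k^\top Y_k-X_k^\top X_k
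 =\sum_i\min\{\sigma_{k,i}^2,\sigma_{k,M+1}^2\}\,v_{k,i}v_{k,i}^\top .
\]
Then $\tr G_k=\norm{X_{k-1}}^2-\norm{X_k}^2$ and
$\Lambda(M)=\sum_k\tr G_k$. The operator $G_k$ is positive semidefinite and
its $M+1$ largest eigenvalues are equal, so
\begin{equation}\label{eq:flat}
 \norm{G_k}_{\mathrm{op}}\le\frac{\tr G_k}{M+1}.
\end{equation}

\paragraph{Forward bound.}
We have $X_k=W_kY_k$, where row $i$ of $W_k$ is
$(1-\sigma_{k,M+1}^2/\sigma_{k,i}^2)^{1/2}u_{k,i}^\top$, or zero if
$\sigma_{k,i}=0$. These rows are orthogonal and have length at most one, so
$\norm{W_k}_{\mathrm{op}}\le1$. Let the filter value $w_{k-1,j,i}(a)$ be
entry $j$ of block $a$ in row $i$ of $W_k$. By \eqref{eq:key}, the matrices
$\Phi_k$ with rows $\phi_{k,i}^\top$ satisfy $\Phi_0=I_d$ and
$\Phi_k=W_k(I_l\otimes\Phi_{k-1})$. Hence $\norm{\Phi_k}_{\mathrm{op}}\le1$,
and $X_k=\Phi_k\St^k\rho$ by \eqref{eq:comm}.

Let $p_0,p_1,\dots$ be the columns of $\St^K\rho$, so that $p_0$ is $\rho$
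restricted to $[0,l^K)$. The vector $\hat\rho=\Phi_K^\top\Phi_Kp_0$ is a
linear combination of the $\phi_{K,i}$. After rescaling the filters of the
last layer, it is the kernel of the network. The matrix
$J=I-\Phi_K^\top\Phi_K$ satisfies $0\preceq J\preceq I$, and so
\[
 \norm{p_0-\hat\rho}^2=p_0^\top J^2p_0
 \le\sum_{n\ge0}p_n^\top Jp_n
 =\norm\rho^2-\norm{X_K}^2\le\Lambda(M).
\]
Adding $m(l^K)$ gives the first inequality in \eqref{eq:two}.

\paragraph{Inverse bound.}
Let $\hat\rho$ be the kernel of any network with $N=\lceil M/2\rceil$
channels. For $k\ge0$, let $Q_k$ be the orthogonal projection onto the row
space of $\St^k\hat\rho$, and put
\[
 D_k=\norm{X_k(I-Q_k)}^2=\min_Z\norm{X_k-Z\,\St^k\hat\rho}^2 .
\]
Taking $Z=I_d$ gives $D_0\le\norm{\rho-\hat\rho}^2$. If $Z$ attains
$D_{k-1}$, then \eqref{eq:comm} gives
\[
 \norm{Y_k(I-Q_k)}^2\le\norm{Y_k-(I_l\otimes Z)\,\St^k\hat\rho}^2=D_{k-1}.
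\]
For $k\ge1$ we have $\rank Q_k\le N\le(M+1)/2$ by \eqref{eq:rank}. Together
with \eqref{eq:flat}, this yields
\[
 D_{k-1}-D_k\ge\tr\bigl(G_k(I-Q_k)\bigr)
 \ge\tr G_k-N\norm{G_k}_{\mathrm{op}}\ge\tfrac12\tr G_k .
\]
Summing over $k$ gives $\Lambda(M)\le2D_0\le2\norm{\rho-\hat\rho}^2$. This
proves the second inequality in \eqref{eq:two}.

\paragraph{Equivalence.}
If $A=\sup_M\Lambda(M)/g(M)$ and $B=C_2$ are finite, the forward bound gives
\eqref{eq:rate}. Conversely, assume \eqref{eq:rate}. Letting $K\to\infty$ in
the inverse bound gives
\[
 \Lambda(M)\le2A\,g(\lceil M/2\rceil)\le2\kappa A\,g(M).
\]
If $l^K\le s<l^{K+1}$ with $K\ge1$, Theorem~\ref{thm:B} gives
\[
 m(s)\le m(l^K)\le Bf(l^K)\le\kappa Bf(l^{K+1})\le\kappa Bf(s).
\]
Since $f$ is positive at the finitely many $s<l$, it follows that
$C_2<\infty$.
\qed

\end{document}
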